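\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\bw}{\mathbf w}
\newcommand{\bu}{\mathbf u}

\begin{document}

\title[Local controllability to trajectories by reflection]
{A short proof of local controllability to trajectories for a simplified
fluid-structure interaction model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of Imanuvilov's theorem on local exact
controllability to trajectories for two one-dimensional semilinear heat
equations coupled through a point mass. The hypotheses are the original ones:
the principal coefficients are $C^1$ and may depend on time, the nonlinearity
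grows at most linearly in the gradient, and the control acts near one endpoint.
An explicit reflection formula removes the mass, so the only Carleman estimate
needed is one for $\partial_t+\partial_x^2$ on an interval without interface.
\end{abstract}

\maketitle

\section{Introduction and main results}

Let $T>0$, $a<0<d<b$, $\Omega=(a,b)$ and $\omega=(d,b)$. Put
$Q=(0,T)\times\Omega$, $Q_+=(0,T)\times(0,b)$, $Q_-=(0,T)\times(a,0)$ and
$Q_\omega=(0,T)\times\omega$. Throughout, $j=1$ refers to $Q_+$ and $j=2$ to
$Q_-$. We study the equations
\begin{equation}\label{eq}
G(w):=\rho_jw_t-a_jw_{xx}+b_jw_x+c_jw+g_j(t,x,w,w_x)=f+\chi_\omega u
\quad\text{in }Q_\pm .
\end{equation}
They are coupled through a mass $M>0$ placed at $x=0$. Writing
$[w]=w(t,0+)-w(t,0-)$, we require
\begin{equation}\label{interface}
[w]=0,\qquad \mathcal Bw:=[w_x]-M\frac{d}{dt}w(t,0)=r(t)\quad\text{on }(0,T).
\end{equation}
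The boundary and initial conditions are
\begin{equation}\label{data}
w(t,a)=w(t,b)=0,\qquad w(0,\cdot)=w_0 .
\end{equation}
Such systems describe a particle carried by a viscous fluid with velocity $w$,
see \cite{VZ}. Given a target $w_T$, the problem is to find a control $u$ for
which
\begin{equation}\label{target}
w(T,\cdot)=w_T .
\end{equation}

Our hypotheses are those of \cite{Im}. On the closure of the corresponding
rectangle $Q_\pm$,
\begin{equation}\label{coef}
\rho_j,a_j,b_j\in C^1,\qquad \rho_j,a_j\ge\alpha>0,\qquad
c_j\in L^\infty_tL^2_x .
\end{equation}
The functions $g_j(t,x,y,p)$ belong to $C^2(\overline Q_\pm\times\R^2)$, and
for some $n_1,n_2,n_3\ge1$
\begin{equation}\label{growth}
\begin{gathered}
|g_j|\le C(1+|y|^{n_1}+|y|^{n_1}|p|),\qquad
|\partial_pg_j|\le C(1+|y|^{n_3}),\\
|\partial_yg_j|\le C(1+|y|^{n_1-1}+|y|^{n_2-1}|p|).
\end{gathered}
\end{equation}

\medskip\noindent{\bf Remark.}
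The Burgers term $ww_x$ is admissible. We use \eqref{growth} only through the
following consequence: for $|y|,|y'|\le R$,
\begin{equation}\label{lip}
|g_j(t,x,y,p)-g_j(t,x,y',p')|\le C_R\big(|p-p'|+(1+|p|)|y-y'|\big).
\end{equation}

The target is assumed to be the endpoint of a trajectory.

\medskip\noindent{\bf Condition 1.}
{\it There are a function $\bw$, of class $H^{1,2}$ on each of $Q_\pm$, and
$\bu\in L^2(Q)$ supported in $\overline Q_\omega$, such that
\begin{gather*}
G(\bw)=f+\bu\ \text{ in }Q_\pm,\qquad [\bw]=0,\qquad \mathcal B\bw=r,\\
\bw(t,a)=\bw(t,b)=0,\qquad \bw(T,\cdot)=w_T .
\end{gather*}}

We give a new proof of the main theorem of \cite{Im}.\footnote{Formula (1.3)
of \cite{Im} is misprinted. We have written \eqref{interface} as it appears
in Condition~1 and in Section~3 of that paper.}

\begin{theorem}\label{main}
Let $f\in L^2(Q)$ and $r\in L^2(0,T)$, and assume \eqref{coef}, \eqref{growth}
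and Condition~1. There is $\epsilon>0$ such that, for every
$w_0\in H^1_0(\Omega)$ with
\[
\|w_0-\bw(0,\cdot)\|_{H^1_0(\Omega)}\le\epsilon,
\]
problem \eqref{eq}--\eqref{target} has a solution $(w,u)$ with
\[
w|_{Q_\pm}\in H^{1,2}(Q_\pm),\quad w\in C([0,T];H^1_0(\Omega)),\quad
u\in L^2(Q),\quad \operatorname{supp}u\subset\overline Q_\omega .
\]
\end{theorem}

For the fluid-particle model and $\bw=0$, local controllability is due to
Doubova and Fern\'andez-Cara \cite{DF}, who control both endpoints, and to Liu,
Takahashi and Tucsnak \cite{LTT}, who control one. Linear heat equations with
point masses and time-independent coefficients are treated by spectral methods
in \cite{HM,BB,AB}. A related interface problem in higher dimension is studied
in \cite{LLR}, and a string with a point mass in \cite{HZ}.

The only earlier proof of Theorem \ref{main} that we know is the one in
\cite{Im}. It derives a Carleman estimate for the adjoint transmission problem
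from a dyadic decomposition in time, a pseudodifferential factorization and an
analysis of three microlocal regions. It then uses the well-posedness of the
coupled system, a penalized minimization problem and the implicit function
theorem.

Our proof starts instead from an identity. Let $Z$ be a smooth solution of
$Z_t=Z_{xx}$ across $x=0$, and put
\begin{equation}\label{idea}
y(t,x)=\begin{cases}Z(t,x),&x<0,\\
Z(t,x)+\frac M2\big(Z_x(t,x)-Z_x(t,-x)\big),&x>0.\end{cases}
\end{equation}
Then $y$ solves the heat equation on both sides, $[y]=0$, and
$[y_x]=MZ_{xx}(t,0)=M\frac d{dt}y(t,0)$. So it suffices to drive $Z$ to zero.
Formula \eqref{idea} evaluates $Z$ only at $x$ and to the left of $x$, hence it
respects any weight that decreases in $x$. It costs one derivative on the
right, but there the source for $Z$ is essentially a primitive of the source
for $y$, and in weighted norms these two effects cancel. A change of variables
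reduces the principal part of \eqref{eq} to the heat operator. All remaining
terms, linear and nonlinear, are then absorbed in one contraction argument.

Formula \eqref{idea} is a variant of Kelvin's method of images. See
\cite{Bo,BR} for that method under Feller--Wentzell and transmission
conditions, and \cite{ES} for the transfer of null controllability by even and
odd reflections and by bounded intertwining operators. The other ingredients
are known. Section~2 is a simple case of the method of Fursikov and Imanuvilov
\cite{FI}, with a weight that is regular at $t=0$ as in \cite{BEG}. A large
Carleman parameter is used to obtain a contraction in \cite{HLP,ELM}. Norms
that differ on the two sides by one power of this parameter already occur in
\cite{Im}. No result of these papers is assumed below.

\medskip\noindent{\bf Notations.}
We write $P=\partial_t-\partial_x^2$, $P^*=-\partial_t-\partial_x^2$, and
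$\|\cdot\|_D$ for the norm of $L^2(D)$. For a rectangle $D=(0,T)\times I$,
\[
H^{1,2}(D)=\{y:\ y,y_t,y_x,y_{xx}\in L^2(D)\}.
\]
We use two standard facts: $H^{1,2}(D)$ embeds in $C([0,T];H^1(I))$, and the
Dirichlet heat flow maps $H^1_0(I)$ boundedly into $H^{1,2}(D)$. If $0\in I$,
we put $D_\pm=D\cap\{\pm x>0\}$ and let $\X(D)$ be the space of functions with
$[y]=0$ and finite norm
\[
\|y\|_{\X(D)}=\|y\|_{H^{1,2}(D_-)}+\|y\|_{H^{1,2}(D_+)}
+\|y(\cdot,0)\|_{H^1(0,T)} .
\]
This space also embeds in $C([0,T];H^1(I))$, hence in $L^\infty(D)$.
Differential operators act on its elements separately in $D_+$ and $D_-$.
Condition~1 implies $\bw\in\X(Q)$. Constants $C$ are independent of the large
parameter $s$, while constants $C_s$ may depend on it.

\section{Observability Estimate}

This section concerns the heat equation without mass. Fix $T,L>0$ and put
$D^i=(0,T)\times(-1,L+i)$ for $i=0,1,2$. For $s\ge\max(1,T)$ define
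\begin{gather*}
\tau(t)=\frac s{T-t},\qquad \psi(x)=\tfrac12(x+2)^2-(L+4)^2,\\
\varphi=\tau\psi+\gamma s^2t,\qquad W=\tau^{-3/2}e^{-\varphi},
\end{gather*}
where $\gamma=T^{-2}\max_{[-1,L+2]}(\psi'^2+|\psi|)$. Then
$\tau\ge s/T\ge1$, $\tau'=\tau^2/s$ and $\tau''=2\tau^3/s^2$. On $[-1,L+2]$
we have $\psi\le-1$ and $\psi'\ge1$. Therefore, in $D^2$,
\begin{gather}
|\varphi_x|\le C\tau,\qquad |\varphi_t|\le C\tau^2,\qquad \tau^2\le C_sW,
\label{w1}\\
W(t,x)\le e^{-\tau(t)(x-x')}\,W(t,x')\quad\text{for }x'\le x.\label{w2}
\end{gather}
Let $\mathcal T$ be the space of functions $v\in C^\infty(\overline{D^2})$
that vanish on $x=-1$, near $x=L+2$ and near $t=T$.

\begin{proposition}\label{carleman}
There is $s_0\ge\max(1,T)$ such that for all $s\ge s_0$ and $v\in\mathcal T$
\[
\|\tau^{3/2}e^\varphi v\|_{D^2}\le\|e^\varphi P^*v\|_{D^2}.
\]
\end{proposition}

\begin{proof}
Put $z=e^\varphi v$ and $q=\varphi_x^2-\varphi_t$. Then
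$-e^\varphi P^*v=P_1z+P_2z$, where
\[
P_1z=z_{xx}+qz,\qquad P_2z=z_t-2\varphi_xz_x-\varphi_{xx}z .
\]
Since $\varphi_{xx}=\tau$ does not depend on $x$, integration by parts gives
\begin{align*}
\iint_{D^2}P_1z\,P_2z={}&\iint_{D^2}\Big(2\tau z_x^2
+\big(\varphi_xq_x-\tfrac12q_t\big)z^2\Big)\\
&+\int_0^T\varphi_xz_x^2\big|_{x=-1}\,dt
+\frac12\int_{-1}^{L+2}(z_x^2-qz^2)\big|_{t=0}\,dx .
\end{align*}
The last two integrals are nonnegative, because $\varphi_x>0$ and
\[
q(0,\cdot)=T^{-2}(s^2\psi'^2+s|\psi|)-\gamma s^2\le0 .
\]
For large $s$,
\[
\varphi_xq_x-\tfrac12q_t
=2\varphi_x^2\varphi_{xx}-2\varphi_x\varphi_{xt}+\tfrac12\varphi_{tt}
=\tau^3\Big(2\psi'^2-\frac{2\psi'^2}s+\frac\psi{s^2}\Big)\ge\tau^3 .
\]
The claim follows from $P_1z\,P_2z\le(P_1z+P_2z)^2$.
\end{proof}

By duality we obtain solutions that decay as $t\to T$. No condition is imposed
at the right endpoint, and this freedom plays the role of the control.

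\begin{corollary}\label{heat}
For $s\ge s_0$ there is a linear map that assigns to each $h$ with
$Wh\in L^2(D^2)$ a function $Z\in H^{1,2}(D^1)$ such that
\begin{gather}
PZ=h\ \text{ in }D^1,\qquad Z(t,-1)=0,\qquad Z(0,\cdot)=0,\nonumber\\
\sum_{k=0}^2\|\tau^{1-k}W\partial_x^kZ\|_{D^1}\le Cs^{-1/2}\|Wh\|_{D^2}.
\label{Zest}
\end{gather}
\end{corollary}

\begin{proof}
By Proposition \ref{carleman}, $e^\varphi P^*v\mapsto\iint hv$ is a
well-defined functional of norm at most $\|Wh\|_{D^2}$ on the subspace
$e^\varphi P^*\mathcal T$ of $L^2(D^2)$. Write its Riesz representative in the
closure of this subspace as $e^{-\varphi}Z$. Then $Z$ depends linearly on $h$,
and
\begin{equation}\label{dual}
\iint_{D^2}ZP^*v=\iint_{D^2}hv\quad(v\in\mathcal T),\qquad
\|e^{-\varphi}Z\|_{D^2}\le\|Wh\|_{D^2}.
\end{equation}
Both $Z$ and $h$ lie in $L^2(D^2)$ by \eqref{w1}. Extend them oddly across
$x=-1$ and by zero to $t<0$. If $\phi$ is a test function on
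$(-\infty,T)\times(-L-4,L+2)$, then $\phi(t,x)-\phi(t,-2-x)$ belongs to
$\mathcal T$. Hence $PZ=h$ on this strip in the sense of distributions. By
Lemma \ref{reg}, $Z$ is of class $H^{1,2}$ away from the lateral sides of the
strip, and $Z(0,\cdot)=0$. By oddness, $Z(t,-1)=0$.

To estimate the derivatives, take a smooth function $\beta(x)$ with values in
$[0,1]$, equal to $1$ for $x\le L+1$ and to $0$ near $L+2$. Put
$\theta_k=(\beta/\tau)^ke^{-\varphi}$ for $k=0,1,2$. Then
$\theta_1^2=\theta_0\theta_2$ and $\theta_2\le W$, and by \eqref{w1}
\begin{equation}\label{theta}
|\theta_{k,x}|\le C\theta_{k-1},\qquad
\theta_k|\theta_{k,t}|\le C\theta_{k-1}^2\qquad(k=1,2).
\end{equation}
Multiply $PZ=h$ first by $\theta_1^2Z$ and then by $-(\theta_2^2Z_x)_x$, and
integrate over $D^2\cap\{t<T'\}$, where $T'<T$. The only boundary terms are at
$t=T'$, and they are nonnegative. Dropping them, we get
\begin{align*}
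\iint\theta_1^2Z_x^2&\le\iint\big(\theta_1\theta_{1,t}Z^2
-2\theta_1\theta_{1,x}ZZ_x+\theta_0\theta_2hZ\big),\\
\iint\theta_2^2Z_{xx}^2&\le\iint\big(\theta_2\theta_{2,t}Z_x^2
-2\theta_2\theta_{2,x}Z_x(Z_{xx}+h)-\theta_2^2hZ_{xx}\big).
\end{align*}
Apply \eqref{theta} and Young's inequality, and let $T'\to T$. This yields
\[
\|\theta_k\partial_x^kZ\|_{D^2}\le
C\big(\|\theta_{k-1}\partial_x^{k-1}Z\|_{D^2}+\|Wh\|_{D^2}\big)\qquad(k=1,2).
\]
With \eqref{dual}, it follows that
$\|\theta_k\partial_x^kZ\|_{D^2}\le C\|Wh\|_{D^2}$ for $k=0,1,2$. In $D^1$ we
have $\theta_k=\tau^{3/2-k}W\ge(s/T)^{1/2}\tau^{1-k}W$, which gives
\eqref{Zest}.
\end{proof}

\section{Proof of Theorem \ref{main}}

We begin with a linear problem in $D=D^0=(0,T)\times(-1,L)$. Fix positive
functions $\kappa,\mu\in C^1[0,T]$ and put
\[
By=y_x(t,0+)-\kappa(t)\,y_x(t,0-)-\mu(t)\frac d{dt}y(t,0).
\]
Let $m=W$ in $D_-$ and $m=\tau^{-1}W$ in $D_+$. Define
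\[
\|F\|_Y=\|mF\|_D,\qquad |\tilde r|_*=\|W(\cdot,0)\tilde r\|_{L^2(0,T)},
\]
and let $Y$ be the Hilbert space of all $F$ with $\|F\|_Y<\infty$. The next
proposition solves $Py=F$ up to a small error and meets all the other
conditions exactly.

\begin{proposition}\label{linear}
For $s\ge s_0$ there is a linear map $S$ that assigns to each pair
$(F,\tilde r)$ with $A:=\|F\|_Y+|\tilde r|_*<\infty$ a function $y\in\X(D)$
such that
\begin{gather}
By=\tilde r,\qquad y(t,-1)=0,\qquad y(0,\cdot)=y(T,\cdot)=0,\label{side}\\
\|Py-F\|_Y+\|\tau y\|_Y+\|y_x\|_Y\le Cs^{-1/2}A,\label{small}\\
\|y\|_{\X(D)}\le C_sA.\label{big}
\end{gather}
\end{proposition}

\begin{proof}
{\it Construction.} Fix $\zeta\in C_0^\infty(-1,1)$ equal to $1$ near $0$. For
a function $Z$ on $D_-$ and $x>0$, write $\check Z(t,x)=\zeta(x)Z(t,-x)$,
understood as $0$ for $x\ge1$. Extend $F$ by zero to $D^2$ and put
\[
E=\frac1\mu\Big(\int_0^xF(t,x')\,dx'-\tilde r\Big)\ \text{ in }D^2_+,\qquad
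h=\begin{cases}F&\text{in }D^2_-,\\ 2E-\check F&\text{in }D^2_+.\end{cases}
\]
By \eqref{w2},
\[
|WE|(t,x)\le C\int_0^xe^{-\tau(t)(x-x')}|WF|(t,x')\,dx'+CW(t,0)|\tilde r(t)| .
\]
The convolution kernel has $L^1$ norm at most $\tau^{-1}$, which is the factor
built into $m$ on $D_+$. Also $W(t,x)\le W(t,-x)$ for $0<x<1$. Hence
\begin{equation}\label{hest}
\|WE\|_{D^2_+}+\|Wh\|_{D^2}\le CA .
\end{equation}
Let $Z$ be the function assigned to $h$ by Corollary \ref{heat}, and put
$V=\frac12(Z+\check Z)$ in $D^1_+$. Since $\frac12(h+\check h)=E$, we have
\begin{equation}\label{V}
PV=E+K,\qquad V(t,0)=Z(t,0),\qquad V_x(t,0)=0,\qquad V(0,\cdot)=0,
\end{equation}
where $K=\zeta'(x)Z_x(t,-x)-\frac12\zeta''(x)Z(t,-x)$ vanishes near $x=0$. We
define $y=S(F,\tilde r)$ by the following version of \eqref{idea}:
\begin{equation}\label{formula}
y=Z\ \text{ in }D_-,\qquad y=\kappa Z+(1-\kappa)V+\mu V_x\ \text{ in }D_+ .
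\end{equation}

{\it Regularity and the interface conditions.} By \eqref{w1}, \eqref{Zest},
\eqref{hest} and the equation $PZ=h$,
\[
\|Z\|_{H^{1,2}(D^1)}+\|E+K\|_{L^2(0,T;H^1(0,L+1))}\le C_sA .
\]
Extend $V$ and $E+K$ evenly across $x=0$ and by zero to $t<0$. The last two
conditions in \eqref{V} show that the extensions still satisfy $PV=E+K$. Even
extension preserves $H^1$, so $P(V_x)=(E+K)_x\in L^2$. Lemma \ref{reg} now
gives
\[
\|V_x\|_{H^{1,2}(D_+)}\le C_sA,\qquad V_x(0,\cdot)=0 .
\]
Thus $V_t$ and $V_{xx}$ lie in $L^2(0,T;H^1(0,L))$, with norms at most $C_sA$.
Taking the trace of $PV=E+K$ at $x=0$, we find
\[
\frac d{dt}Z(t,0)=V_{xx}(t,0)-\frac{\tilde r}\mu\in L^2(0,T).
\]
By \eqref{V} and \eqref{formula}, $y(t,0+)=Z(t,0)=y(t,0-)$ and
\[
y_x(t,0+)=\kappa Z_x(t,0)+\mu V_{xx}(t,0)
=\kappa y_x(t,0-)+\mu\frac d{dt}y(t,0)+\tilde r .
\]
This proves $y\in\X(D)$, \eqref{big}, and all of \eqref{side} except the
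condition at $t=T$.

{\it Weighted estimates.} Put $U=\tau^2|Z|+\tau|Z_x|+|Z_{xx}|$ in $D$, and
$U=0$ for $x\le-1$. By \eqref{Zest} and \eqref{hest},
\begin{equation}\label{U}
\|\tau^{-1}WU\|_D\le Cs^{-1/2}A .
\end{equation}
In $D_-$ we have $Py=F$ and $m(\tau|y|+|y_x|)\le\tau^{-1}WU$. In $D_+$ we use
$\mu E_x=F$ to get
\[
Py-F=\kappa h+(1-\kappa)(E+K)+\mu K_x+\kappa'(Z-V)+\mu'V_x ,
\]
and therefore
\[
|Py-F|+\tau|y|+|y_x|\le C\big(|h|+|E|+U(t,x)+U(t,-x)\big).
\]
Multiply this by $m=\tau^{-1}W$. The first two terms contribute at most
$Cs^{-1}A$ to the $L^2$ norm, by \eqref{hest}. The last two contribute at most
$Cs^{-1/2}A$, by \eqref{U} and \eqref{w2}. This proves \eqref{small}.

Finally, \eqref{small} and \eqref{w1} give $y/(T-t)\in L^2(D)$. As $y$ is
continuous in $t$ with values in $L^2$, it follows that $y(T,\cdot)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $v_0=w_0-\bw(0,\cdot)$ and $\delta=\|v_0\|_{H^1_0(\Omega)}$. We assume
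$\delta\le1$. All constants below are independent of $w_0$.

{\it Step 1. Removing the initial datum and the control.} Let $v_1(x)$ be
affine on $[a,0]$ and on $[0,b]$, and equal to $v_0$ at $a$, $0$ and $b$. On
each of these two intervals, let $v_2$ solve $Pv_2=0$ with zero Dirichlet data
and initial value $v_0-v_1$. Take a smooth $\eta(t)$ with $\eta(0)=1$ and
$\eta=0$ for $t\ge T/2$, and put
\[
w^\circ=\bw+\eta\,(v_1+v_2),\qquad f^\circ=G(\bw)-G(w^\circ),\qquad
r^\circ=r-\mathcal Bw^\circ .
\]
Then $w^\circ$ satisfies \eqref{data} and \eqref{target}, and
$\|w^\circ-\bw\|_{\X(Q)}\le C\delta$. By \eqref{coef} and \eqref{lip},
\begin{equation}\label{residual}
\|f^\circ\|_Q+\|r^\circ\|_{L^2(0,T)}\le C\delta,\qquad
f^\circ=0,\ r^\circ=0\ \text{ for }t>T/2 .
\end{equation}
It suffices to find $v\in\X(Q)$ such that
\begin{equation}\label{reduced}
\begin{gathered}
G(w^\circ+v)-G(w^\circ)=f^\circ\ \text{ in }Q_\pm,\qquad
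\mathcal Bv=r^\circ,\\
v(t,a)=0,\qquad v(0,\cdot)=v(T,\cdot)=0 .
\end{gathered}
\end{equation}
Indeed, take a smooth $\chi(x)$ with $\chi=1$ on $[a,d]$ and $\chi(b)=0$. Put
$w=w^\circ+\chi v$ and $u=G(w)-f$. Then $w\in\X(Q)$ satisfies
\eqref{interface}--\eqref{target}, so it has the required regularity. Moreover
$u\in L^2(Q)$ by \eqref{coef} and \eqref{lip}, and $u=G(\bw)-f=0$ for $x<d$.

{\it Step 2. Change of variables.} We use the Liouville transformation
\begin{gather*}
\lambda_j=\sqrt{\rho_j/a_j},\qquad \ell(t)=\int_a^0\lambda_2(t,x)\,dx,\\
\sigma(t)=\int_0^t\frac{dt'}{\ell(t')^2},\qquad
\xi(t,x)=\frac1{\ell(t)}\int_0^x\lambda_j(t,x')\,dx' .
\end{gather*}
By \eqref{coef}, $(t,x)\mapsto(\sigma,\xi)$ is a $C^1$ diffeomorphism of each
of $\overline Q_\pm$ onto its image, and $\xi_{xx}$ is bounded there. We have
$\xi(t,a)=-1$ and $\xi(t,0)=0$. The image of $Q$ lies in
\[
D=(0,\sigma(T))\times(-1,L),\qquad L=\max_t\xi(t,b).
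\]
From now on $P$, $B$, the weights and Proposition \ref{linear} refer to this
rectangle, with $(\sigma,\xi)$ in place of $(t,x)$ and $\sigma(T)$ in place of
$T$. We take
\[
\kappa=\frac{\lambda_2(t,0)}{\lambda_1(t,0)},\qquad
\mu=\frac M{\ell(t)\lambda_1(t,0)},\qquad
\tilde r=\frac{\ell(t)\,r^\circ(t)}{\lambda_1(t,0)},
\]
regarded as functions of $\sigma$. The first two are positive and $C^1$.

If $y\in\X(D)$, then $v(t,x)=y(\sigma(t),\xi(t,x))$ belongs to $\X(Q)$, and
\[
\rho_jv_t-a_jv_{xx}=\frac{\rho_j}{\ell^2}Py+(\rho_j\xi_t-a_j\xi_{xx})y_\xi,
\qquad \mathcal Bv=\frac{\lambda_1(t,0)}{\ell}By .
\]
On the image of $Q_\pm$ define
\begin{align*}
N(y)=\frac{\ell^2}{\rho_j}\Big(&f^\circ
-(\rho_j\xi_t-a_j\xi_{xx}+b_j\xi_x)y_\xi-c_jy\\
&-g_j(t,x,w^\circ+y,w^\circ_x+\xi_xy_\xi)+g_j(t,x,w^\circ,w^\circ_x)\Big),
\end{align*}
and put $N(y)=0$ on the rest of $D$. Then $v$ solves \eqref{reduced} as soon as
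$y$ satisfies \eqref{side} and
\begin{equation}\label{final}
Py=N(y)\quad\text{in }D_\pm .
\end{equation}

{\it Step 3. Contraction.} Let $y,y'$ lie in the closed unit ball of $\X(D)$,
and put $z=y-y'$. By \eqref{lip},
\[
|N(y)-N(y')|\le C|z_\xi|+\Lambda|z|,
\]
where $\Lambda=C(1+|c_j|+|w^\circ_x|+|y_\xi|)$ on the image of $Q$ and
$\Lambda=0$ elsewhere. Note that $\|\Lambda\|_{L^\infty_\sigma L^2_\xi}\le C$.
On each of the intervals $(-1,0)$ and $(0,L)$ we have $|m_\xi|\le C\tau m$, so
for fixed $\sigma$
\[
\|mz\|_{L^\infty}\le C\|mz\|_{H^1}
\le C\big(\|m\tau z\|_{L^2}+\|mz_\xi\|_{L^2}\big).
\]
Consequently
\begin{equation}\label{Nlip}
\|N(y)-N(y')\|_Y\le C\big(\|\tau z\|_Y+\|z_\xi\|_Y\big),
\end{equation}
with $C$ independent of $s$. For $F\in Y$ put
\[
\Phi(F)=N(y)-(Py-F),\qquad y=S(F,\tilde r).
\]
Suppose that $S(F,\tilde r)$ and $S(F',\tilde r)$ lie in the unit ball of
$\X(D)$. Their difference is $S(F-F',0)$, so \eqref{small} and \eqref{Nlip}
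give
\[
\|\Phi(F)-\Phi(F')\|_Y\le Cs^{-1/2}\|F-F'\|_Y .
\]
Fix $s\ge s_0$ so large that $Cs^{-1/2}\le\frac12$ in this inequality.

The weights are bounded for $\sigma\le\sigma(T/2)$, so \eqref{residual} gives
\[
\|N(0)\|_Y+|\tilde r|_*\le C_s\delta .
\]
Hence, by \eqref{big}, there is $R\in(0,1]$ such that $S(F,\tilde r)$ lies in
the unit ball whenever $\|F\|_Y\le R$ and $\delta\le R$. For such $\delta$,
\eqref{small} and \eqref{Nlip} with $y'=0$ give $\|\Phi(0)\|_Y\le C_s\delta$.
Choose $\epsilon\in(0,R]$ so that this bound is at most $R/2$ for
$\delta\le\epsilon$.

Then $\Phi$ is a contraction of the ball $\{\|F\|_Y\le R\}$ into itself. If $F$
is its fixed point, then $y=S(F,\tilde r)$ satisfies \eqref{side} and
\eqref{final}. By Steps 1 and 2, this proves the theorem.
\end{proof}

\section{Appendix}

For completeness we prove the classical interior regularity statement used
above.

\begin{lemma}\label{reg}
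Let $J'\Subset J$ be bounded open intervals. Suppose that $Z$ and the
distribution $PZ$ belong to $L^2(\Sigma)$, where
$\Sigma=(-\infty,T)\times J$, and that $Z=0$ for $t<0$. Then
$Z\in H^{1,2}((-\infty,T)\times J')$, with norm at most
$C(\|Z\|_\Sigma+\|PZ\|_\Sigma)$. In particular $Z(0,\cdot)=0$ on $J'$.
\end{lemma}

\begin{proof}
Let $z\in L^2((-\infty,T)\times\R)$ vanish for $t<0$, and let
$Pz\in L^2_tH^k_x$. Taking the Fourier transform in $x$, we get
\[
\widehat z(t,\nu)=\int_0^te^{-\nu^2(t-t')}\widehat{Pz}(t',\nu)\,dt' .
\]
The kernel has $L^1(0,T)$ norm at most
$\min(T,\nu^{-2})\le(1+T)/(1+\nu^2)$. Hence
\[
\|z\|_{L^2_tH^{k+2}_x}\le(1+T)\|Pz\|_{L^2_tH^k_x}.
\]
We apply this to $z=\zeta Z$ with $\zeta\in C_0^\infty(J)$, for which
$Pz=\zeta PZ-2(\zeta'Z)_x+\zeta''Z$. The case $k=-1$ bounds $Z_x$ in $L^2$ over
every compact subinterval of $J$. The case $k=0$ then bounds $Z_{xx}$, and
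$Z_t=PZ+Z_{xx}$.
\end{proof}

\end{document}
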